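# NOISY CENSORED TIMES WITH THE TRUE CENSORING INDICATOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lifetime $X$ is measured with an additive error $\varepsilon$, and $X+\varepsilon$ is censored by an independent time $C$. We ask what happens when the recorded indicator is the true status $\mathbf 1_{X\le C}$ instead of $\mathbf 1_{X+\varepsilon\le C}$. We work on a window $[0,1]$ where $C$ has an unknown density, bounded above and below but not assumed smooth. The error has a known Lipschitz density with $\mathbb P(\varepsilon>1)>0$ and a left tail admitting a suitable entire extension; Gaussian and Laplace errors are examples. We estimate an $s$-smooth density of $X$ adaptively with integrated squared risk $O(n^{-2s/(2s+3)})$, and an arbitrary distribution function with $\mathbb L^1$-risk $O(n^{-1/3})$. These rates do not depend on the smoothness of the error, and they are minimax when it has finite Fisher information. With the usual indicator and Gaussian errors, no polynomial rate is possible for the density. If $X\le 1$, then for each fixed censoring law the density rate persists when the Gaussian error has unknown mean and variance in a compact set.

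**Keywords.** Censored data; Measurement error; Deconvolution; Current status data; Minimax rates; Adaptive estimation.

## 1. Introduction

In clinical data, the date of an event and the fact that it has occurred often come from different sources. The date is reported or detected with an error, while the status is settled by an examination. Animal carcinogenicity experiments give a classical example. A tumour appears at time $X$ and would kill at time $X+\varepsilon$, and death from another cause would occur at time $C$. The age at death is recorded and the necropsy shows whether a tumour is present, but the cause of death is often unknown.

Let $X\geq 0$, $C\ge0$ and $\varepsilon$ be independent, and let $Z=X+\varepsilon$. Comte, Samson and Stirnemann [CSS] combine censoring and measurement error in two ways. For $j=1,\dots,n$, they observe either

$$Y_j=(X_j\wedge C_j)+\varepsilon_j,\qquad \delta_j=\mathbf 1_{X_j\le C_j},\tag{1}$$

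or

$$W_j=Z_j\wedge C_j,\qquad \Delta_j=\mathbf 1_{Z_j\le C_j}.\tag{2}$$

They regard the observations as correctly classified in both models. This has two different meanings, since $\delta$ classifies the true time and $\Delta$ the noisy one. Does the choice of indicator matter? To find out, we keep the times of Model (2) and the indicators of Model (1):

$$W_j=Z_j\wedge C_j,\qquad \delta_j=\mathbf 1_{X_j\le C_j}.\tag{3}$$

For $\varepsilon\ge0$, these are the necropsy data described above.

We show that the choice changes the nature of the problem. Under assumptions (A1)–(A3) below, Model (3) has the rates of the current status model, however smooth the error is. For Gaussian errors, the density of $X$ can thus be estimated at a polynomial rate in Model (3). We prove that this is impossible in Models (1) and (2), and even from the uncensored sample $Z_1,\dots,Z_n$.

Existing work on noisy censored data proceeds by deconvolution; see [CSS], Comte et al. [2017] and, for privatized data, Xiong et al. [2026]. The classical squared-error rates for an $s$-smooth density are $n^{-2s/(2s+5)}$ with Laplace errors and logarithmic with Gaussian errors [Carroll and Hall, 1988, Fan, 1991]. In the Gaussian case, the rates are also logarithmic in Wasserstein distance [Dedecker and Michel, 2013] and for an unknown noise level [Butucea and Matias, 2005].

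On the side of censoring, our rates are those known for current status data [Groeneboom and Wellner, 1992, Groeneboom et al., 2010]. The closest setting is the survival-sacrifice model [van der Laan et al., 1997, Gomes et al., 2019], where $Z\ge X$ and both $\delta$ and $\Delta$ are observed. The indicator $\Delta$ then singles out the exact times. When $\Delta$ is missing, Portier [1986] uses a parametric onset law and Ahn et al. [2000] use interim sacrifices. We use neither, and we allow errors of both signs. In exchange, the error is independent of $X$, and its law is known or Gaussian.

The source of the gain is simple. A subject with $X\le C<Z$ is recorded at the exact time $C$ with status 1, and is therefore a current status observation. However, such subjects are not labelled, and the roughness of the unknown censoring density could be mistaken for that of the target. We show that the unknown distribution function solves a Volterra equation of the second kind, up to two analytic terms which are determined by the negative observations.

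Section 2 gives the stability inequality, the estimator and its risk. Section 3 contains the lower bounds and the comparison with Models (1) and (2). Section 4 treats Gaussian errors with unknown parameters. Section 5 contains the proofs.

**Notations.** The time unit is chosen so that the estimation window is $[0,1]$, and $\|\cdot\|_q$ is the norm of $\mathbb L^q[0,1]$. We write $F$ for the distribution function of $X$, $f$ for its derivative when it exists, $G(c)=\mathbb P(C>c)$, and $k$ for the density of $\varepsilon$. We set $k\star h(w)=\int k(w-x)h(x)dx$ and $\operatorname{osc}_I h=\sup_{w,w'\in I}|h(w)-h(w')|$. The letters $K$ and $c$ denote positive constants that may change from line to line.

## 2. Model (3)

### 2.1. Setting

Fix $0<a<1<b$.

**Assumption (A1)** For $0\le w<1$, $G(w)=1-\int_0^w g$ with $a\le g\le b$.

The function $g$ is unknown and merely measurable. Nothing is assumed from time 1 onwards, so follow-up may end there.

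**Assumption (A2)** The density $k$ is Lipschitz on $\mathbb R$ and $\mathbb P(\varepsilon>1)>0$. For some $\rho\in(0,\infty]$, there is a holomorphic function $\tilde k$ on the strip $|\operatorname{Im}z|<\rho$ such that $\tilde k=k$ on $(-\infty,0)$ and $z\mapsto\int_0^\infty|\tilde k(z-x)|dx$ is locally bounded in the strip.

**Assumption (A3)** $F\in\mathcal F$, where either

- (i) $\rho=\infty$ and $\mathcal F$ is the set of all distribution functions of laws on $[0,\infty)$, or
- (ii) $\mathcal F$ is the set of all distribution functions of laws on $[0,1]$.

Assumption (A2) holds with $\rho=\infty$ for Gaussian errors ($\tilde k=k$) and centred Laplace errors ($\tilde k$ is an exponential). It also does for log-normal errors and Gamma errors of shape at least 2 ($\tilde k=0$), and for finite mixtures of all these laws. It holds with $\rho<\infty$ for logistic, Cauchy and Student errors. Until Section 4, $k$ and $\mathcal F$ are known.

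### 2.2. Identifiability and stability

A *candidate* is a pair $(F,G)$ where $F\in\mathcal F$ and $G$ is the survival function of a nonnegative variable, continuous on $(-\infty,1)$. To a candidate we attach the observable functions

$$R(w)=\mathbb P(W>w),\qquad N(w)=\mathbb P(W\le w,\ \delta=1),$$

and the auxiliary functions

$$H(w)=\mathbb P(X\le w,\ \delta=1),\qquad J(w)=\mathbb P(X\le C\le w).$$

Let $p=\mathbb P(\varepsilon>0)$ and $k_+=k\mathbf 1_{(0,\infty)}$.

**Lemma 1.** *On $(-\infty,1)$, we have $J(w)=-\int_0^wF\,dG$, $H=GF+J$, and*

$$R=G\,(1-k\star F),\qquad N=pJ+k\star H+G\,(k_+\star F)-k_+\star H.\tag{4}$$

The term $pJ$ has derivative $pgF$, in which $F$ is not smoothed by the noise.

Fix an integer $r\ge1$. For $m\geq1$, let $I_j=[(j-1)/m,j/m)$, $1\le j\le m$. Let $S_m$ be the space of functions that are polynomials of degree at most $r$ on each $I_j$, and put $d_q(h,m)=\inf_{t\in S_m}\|h-t\|_q$. We compare two pairs $(R_1,N_1)$ and $(R_2,N_2)$ through

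$$\eta=\sup_{w<1}\max\big(|R_1-R_2|(w),|N_1-N_2|(w)\big),\qquad \Xi_m=\Big(m\sum_{j=1}^m\xi_j^2\Big)^{1/2},$$

where $\xi_j^2=\operatorname{osc}_{I_j}(R_1-R_2)^2+\operatorname{osc}_{I_j}(N_1-N_2)^2$. Both quantities satisfy the triangle inequality.

**Theorem 1.** *Assume (A2) and (A3), and let $0<\omega<1$. There are constants $m_0$ and $K$, depending only on $a,b,k,r,\omega$, with the following property. For any candidates $(F_1,G_1)$ and $(F_2,G_2)$ with $G_1$ satisfying (A1), any $m\ge m_0$ and $q\in\{1,2\}$,*

$$\|F_1-F_2\|_q\le K\big(\Xi_m+\eta^\omega+d_q(F_1-F_2,m)\big).\tag{5}$$

*In particular, under (A1) the law of $(W,\delta)$ determines $F$ and $G$ on $[0,1)$.*

### 2.3. Construction of the estimator

We select the simplest element of a confidence set, an idea used by Donoho [1988] and Davies and Kovac [2001]. Let $\mathcal M_n$ be the set of powers of 2 in $[n^{1/(2r+3)},4\sqrt n]$, and let $R_n,N_n$ be the empirical versions of $R,N$. A candidate is *admissible* if the discrepancies between its pair $(R,N)$ and $(R_n,N_n)$ satisfy

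$$\eta<\frac{\log n}{\sqrt n},\qquad \Xi_m<5\sqrt{\frac mn}\quad\text{for all }m\in\mathcal M_n.$$

Define

$$\hat m=\min\big\{m\in\mathcal M_n:\ d_2(F,m)<\sqrt{m/n}\ \text{ for some admissible }(F,G)\big\}.$$

Let $\hat F$ be such an $F$ for $m=\hat m$. Let $\hat f$ be the piecewise derivative of the orthogonal projection of $\hat F$ on $S_{\hat m}$.

Every distribution function satisfies $d_1(F,m)\le 1/m$ and $d_2(F,m)^2\le1/m$. Hence $\hat m$ exists as soon as some candidate is admissible. Otherwise we set $\hat F=\hat f=0$.

The choice can be made measurable. The candidates form a separable space for the pseudometric $\eta+\|F_1-F_2\|_2$, and all the conditions above are open. We therefore take the first suitable term of a fixed dense sequence.

The procedure uses neither $a$, $b$ nor the smoothness of $f$.

### 2.4. Upper bounds of the risk

Let $f_m$ be the orthogonal projection of $f$ on the functions that are polynomials of degree at most $r-1$ on each $I_j$.

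**Theorem 2.** *Consider Model (3) under (A1)–(A3). There is a constant $K$, depending only on $a,b,k,r$, such that*

$$\mathbb E\|\hat F-F\|_1\le Kn^{-1/3}.\tag{6}$$

*If moreover $F$ is absolutely continuous on $[0,1)$ and $\|f\|_2^2\le\sqrt n$, then*

$$\mathbb E\|\hat f-f\|_2^2\le K\inf_{m\in\mathcal M_n}\Big(\|f-f_m\|_2^2+\frac{m^3}{n}\Big).\tag{7}$$

The variance term $m^3/n$ replaces the term $n^{-1}\int_{-\pi m}^{\pi m}|k^*(u)|^{-2}du$ found in [CSS] for Model (2), where $k^*$ is the characteristic function of the error. That term has order $m^5/n$ for Laplace errors and grows exponentially in $m^2$ for Gaussian errors.

Let $\mathcal S(s,L)$ be the set of $F\in\mathcal F$ that are absolutely continuous on $[0,1)$ with $\|f\|_{H^s(0,1)}\le L$, for the usual Sobolev–Slobodeckij norm. On this set, $\|f-f_m\|_2\le KLm^{-s}$ when $s\le r$. Taking $m\asymp n^{1/(2s+3)}$ in (7) gives the following.

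**Corollary 1.** *Under (A1)–(A3), for all $0<s\le r$ and $L>0$,*

$$\sup_{F\in\mathcal S(s,L)}\mathbb E\|\hat f-f\|_2^2=O\big(n^{-2s/(2s+3)}\big),$$

*uniformly over the censoring laws satisfying (A1).*

These results concern rates. The constants may be large, in particular for two-sided errors, where the proof uses the observations with $W<0$. The estimator solves a nonconvex problem, whose implementation we do not study. We do not claim that (A2) is necessary.

## 3. Lower bounds

### 3.1. Optimality in Model (3)

The rates cannot be improved, even with much more information.

**Theorem 3.** *Assume that $k$ is absolutely continuous with $\int k'^2/k<\infty$. Fix $s>0$, $L>1$ and $G$ satisfying (A1). Then*

$$\inf_{\tilde f}\sup_{F\in\mathcal S(s,L),\,F(1)=1}\mathbb E\|\tilde f-f\|_2^2\ge c\,n^{-2s/(2s+3)},\qquad \inf_{\tilde F}\sup_{F(1)=1}\mathbb E\|\tilde F-F\|_1\ge c\,n^{-1/3},$$

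*where the estimators may use $G$ and the whole sample $(Z_j,C_j,\delta_j)_{j\le n}$.*

Consequently, when the assumptions of Theorems 2 and 3 hold together, recording $\Delta$ in addition to $(W,\delta)$ does not change the minimax rates.

### 3.2. Comparison with Models (1) and (2)

The gain comes from the combination of $W$ with $\delta$, and it requires errors that can be positive.

**Proposition 1.** *Assume that $k$ is infinitely differentiable with integrable derivatives. Let $s>0$ and $L>1$. Let $\mathcal R_n$ be the minimax value of $\mathbb E\|\tilde f-f\|_2^2$ over $F\in\mathcal S(s,L)$ with $F(1)=1$ and $G$ satisfying (A1). Then $n^\gamma\mathcal R_n\to\infty$ for every $\gamma>0$ when the data are $n$ copies of*

- *(a) $(Z,C)$, and hence also in Model (2);*
- *(b) $(\delta Z+(1-\delta)C,\ \delta)$, and hence also in Model (1);*
- *(c) $(W,\delta)$, if $\varepsilon\le0$ almost surely.*

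In (b), the status is true and the censored times are exact. However, these times only reveal the product $g(1-F)$. In Model (3), the law of $W$ separates the two factors, because $R$ is $G$ times a smooth function.

## 4. Gaussian errors with unknown mean and variance

In Model (2), a shift of $X$ cannot be distinguished from a bias of the error. In Model (3) it can, and no validation sample is needed.

Let $\Theta$ be a compact rectangle in $\mathbb R\times(0,\infty)$. For $\theta=(\mu,v)\in\Theta$, let $k_\theta$ be the $\mathcal N(\mu,v)$ density. We apply the construction of Section 2.3 to candidates $(F,G,\theta)$, adding $|\theta_1-\theta_2|$ to the pseudometric. This gives estimators $\hat f$ and $\hat\theta$.

**Theorem 4.** *Consider Model (3) with $k=k_\theta$ for an unknown $\theta\in\Theta$, under (A1) and (A3)(ii). Then (7) holds for every $F$ that is absolutely continuous on $[0,1)$ with $\|f\|_2^2\le\sqrt n$, with a constant depending only on $G,\Theta,r$. Moreover, for fixed $G$ and $0<s\le r$,*

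$$\mathbb E\|\hat f-f\|_2^2=O\big(n^{-2s/(2s+3)}\big),\qquad \mathbb E|\hat\theta-\theta|^2=O\big(n^{-(2s+2)/(2s+3)}\big),$$

*uniformly over $F\in\mathcal S(s,L)$ and $\theta\in\Theta$.*

The estimators still do not use $G$. The first rate is minimax by Theorem 3. We make no optimality claim for the second.

## 5. Proofs

We use the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality with the constant of Massart [1990]. It states that the uniform distance between a distribution function and its empirical version from $\nu$ observations exceeds $x$ with probability at most $2e^{-2\nu x^2}$. In particular, the second moment of this distance is at most $1/\nu$.

We also use Talagrand's inequality in the form of Bousquet [2002].

**Lemma 2.** *Let $T_1,\dots,T_n$ be i.i.d. and $S=\sup_h n^{-1}\sum_ih(T_i)$, where $h$ ranges over a countable class of centred functions bounded by $M$ with variance at most $v$. For $x>0$,*

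$$\mathbb P\Big(S\ge \mathbb ES+\sqrt{2x(v+2M\,\mathbb ES)/n}+Mx/(3n)\Big)\le e^{-x}.$$

### 5.1. Proof of Lemma 1

The formulas for $J$ and $R$ follow from independence. Splitting $\{X\le w,X\le C\}$ according to whether $C>w$ gives $H=GF+J$.

We split $\{W\le w,\delta=1\}$ into three parts.

- If $\varepsilon\le0$, then $\delta=1$ implies $W=Z$. This part has probability $(k-k_+)\star H(w)$.
- If $\varepsilon>0$ and $C\le w$, the event reduces to $X\le C\le w$. This part has probability $pJ(w)$.
- If $\varepsilon>0$ and $C>w$, it reduces to $Z\le w$, which already implies $X<C$. This part has probability $G(w)\,k_+\star F(w)$. □

### 5.2. Proof of Theorem 1

Put $D=F_1-F_2$, $\Gamma=G_1-G_2$ and $E=H_1-H_2$. By (A2) and Morera's theorem, $U=\tilde k\star D$ and $V=\tilde k\star E$ are holomorphic in the strip. Let

$$A=\sup_{[0,1]}\big(|U|+|U'|+|V|+|V'|\big).$$

We need two lemmas, which are proved below.

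**Lemma 3.** *For $m\ge m_0$ and $q\in\{1,2\}$,*

$$\|D\|_q\le K\big(\Xi_m+\eta+A+d_q(D,m)\big),\tag{8}$$

$$\sup_{[0,1)}\big(|\Gamma|+|J_1-J_2|\big)+\|E\|_1\le K\big(\eta+A+\|D\|_1\big).\tag{9}$$

*The constants depend only on $a,b,r$, a lower bound for $\mathbb P(\varepsilon>1)$, and upper bounds for $\sup k$ and for the Lipschitz constants of $k$ and $\tilde k$ on $[0,1]$.*

**Lemma 4.** *There are a compact subset $Q$ of the strip $|\operatorname{Im}z|<\rho$ and constants $\omega_0\in(0,1)$ and $K$ with the following property. Every holomorphic function $h$ on the strip with $|h|\le\eta$ on $(-\infty,0)$ satisfies*

$$\sup_{[0,1]}(|h|+|h'|)\le K\eta^{\omega_0}\max\big(\eta,\sup_Q|h|\big)^{1-\omega_0}.$$

*If $\rho=\infty$, any $\omega_0\in(0,1)$ may be prescribed.*

A continuation of this kind, from a region where the unknown function is known, is used in tomography by Defrise et al. [2006].

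On $(-\infty,0)$, formula (4) gives $R_1-R_2=-U$ and $N_1-N_2=V$. Thus Lemma 4 applies to $U$ and $V$.

In case (A3)(i), we have $|D|,|E|\le1$, so $U$ and $V$ are bounded on $Q$ by a constant. Hence $A\le K\eta^\omega$. Since $\eta\le1$, (8) gives (5).

In case (A3)(ii), let $B=\eta+A+\|D\|_1$. On $[1,\infty)$ we have $D=0$ and $H_i=J_i(1-)+G_i(1-)$. So (9) and (A2) give $\sup_Q(|U|+|V|)\le KB$, and Lemma 4 gives $A\le K\eta^{\omega_0}B^{1-\omega_0}$. By Young's inequality, for every $\zeta>0$ there is $K_\zeta$ such that

$$A\le K_\zeta\eta+\zeta\|D\|_1.$$

We insert this in (8) and take $\zeta$ small. Since $\|D\|_1\le\|D\|_q$, the last term is absorbed and (5) follows.

If the two laws of $(W,\delta)$ coincide, letting $m\to\infty$ in (5) gives $F_1=F_2$ on $[0,1)$. In that case $A=0$, so (9) gives $G_1=G_2$ there. □

**Proof of Lemma 3.** Fix $j$ and put

$$B_j=\eta+A+\int_0^{j/m}|D|.$$

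Until (12), suprema and Lipschitz constants are taken on $[0,j/m)$.

The function $k-\tilde k$ vanishes on $(-\infty,0]$ and is Lipschitz on $(-\infty,1]$. Therefore

$$k\star D(w)=U(w)+\int_0^w(k-\tilde k)(w-x)D(x)dx$$

has supremum norm and Lipschitz constant at most $KB_j$. By (4),

$$\Gamma=\frac{R_1-R_2+G_1\,(k\star D)}{1-k\star F_2}.$$

The denominator is at least $\mathbb P(\varepsilon>1)$ and has Lipschitz constant at most $\sup k$. Since $G_1$ is Lipschitz, we get

$$\sup|\Gamma|\le KB_j,\qquad \operatorname{osc}_{I_j}\Gamma\le K(\xi_j+B_j/m).\tag{10}$$

Next,

$$(J_1-J_2)(w)=\int_0^wDg_1-\int_0^wF_2\,d\Gamma,\qquad \Big|\int_w^{w'}F_2\,d\Gamma\Big|\le\operatorname{osc}_{[w,w']}\Gamma.\tag{11}$$

The inequality holds because, by Fubini's theorem, the integral equals $\int_{[0,w']}(\Gamma(w')-\Gamma(x\vee w))\,dF_2(x)$. Hence $\sup|J_1-J_2|\le KB_j$.

By Lemma 1, $E=G_1D+E_0$, where $E_0=\Gamma F_2+J_1-J_2$ satisfies $\sup|E_0|\le KB_j$. Taking $j=m$ proves (9). We also obtain $\int_0^{j/m}|E|\le KB_j$. The argument used for $k\star D$ then shows that $k\star E$ has Lipschitz constant at most $KB_j$.

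The second identity in (4) gives

$$N_1-N_2=p(J_1-J_2)+k\star E+\Gamma\,(k_+\star F_2)+\Lambda,$$

where

$$\Lambda(w)=\int_0^wk(w-x)\big[(G_1(w)-G_1(x))D(x)-E_0(x)\big]dx.$$

The kernel $k(w-x)(G_1(w)-G_1(x))\mathbf 1_{w>x}$ is Lipschitz in $w$, uniformly in $x$, because it vanishes at $w=x$. Together with the bound on $E_0$, this shows that $\Lambda$ has Lipschitz constant at most $KB_j$. The function $k_+\star F_2$ is bounded by 1 and has Lipschitz constant at most $\sup k$. Using (10), (11) and $p\ge\mathbb P(\varepsilon>1)$, we conclude that

$$\operatorname{osc}_{I_j}\Big(\int_0^{\,\cdot}Dg_1\Big)\le K(\xi_j+B_j/m).\tag{12}$$

Let $t\in S_m$ and $e_j=\xi_j+\int_{I_j}|D-t|$. The polynomial $t$ changes sign at most $r$ times on $I_j$. Hence

$$a\int_{I_j}|t|\le\int_{I_j}|t|g_1\le(r+1)\operatorname{osc}_{I_j}\Big(\int_0^{\,\cdot}tg_1\Big)\le K(e_j+B_j/m).\tag{13}$$

This step is the reason why $g_1$ needs no regularity. It follows that

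$$B_j-B_{j-1}=\int_{I_j}|D|\le K_1(e_j+B_j/m)$$

for a constant $K_1$. For $m\ge 2K_1$, this gives $B_j\le(1+2K_1/m)(B_{j-1}+K_1e_j)$. Iterating, and using $\sum_j\xi_j\le\Xi_m$, we obtain

$$B_m\le K\big(\eta+A+\Xi_m+\|D-t\|_1\big).\tag{14}$$

This is (8) for $q=1$.

For $q=2$, equivalence of norms on polynomials gives $\int_{I_j}t^2\le Km(\int_{I_j}|t|)^2$. Summing over $j$ and using (13),

$$\|t\|_2^2\le K\big(\Xi_m^2+\|D-t\|_2^2+B_m^2\big).$$

Together with (14), this proves (8). □

**Proof of Lemma 4.** Let $Q$ be a closed rectangle in the strip whose interior contains $[-1,2]$. Remove $(-\infty,0]$ from this interior, and let $\varpi(z)$ be the harmonic measure of the resulting slit. With $M=\max(\eta,\sup_Q|h|)$, the two-constants theorem [Ransford, 1995, Section 4.3] states that

$$|h(z)|\le\eta^{\varpi(z)}M^{1-\varpi(z)}.$$

The function $\varpi$ is positive. It extends continuously by 1 to the points of the slit interior to $Q$, including the tip 0, because the slit domain is simply connected and hence regular. So $\varpi\ge\omega_0>0$ on a compact neighbourhood of $[0,1]$. Cauchy's inequality gives the bound on $h'$.

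If $\rho=\infty$, take instead $Q=\{|z|\le T\}$. By scaling, the harmonic measure is $\varpi_1(z/T)$, where $\varpi_1$ corresponds to the unit disc. It tends to 1 uniformly on $|z|\le2$ as $T\to\infty$. □

### 5.3. Proof of Theorem 2

Let $\Omega_n$ be the event that the true pair $(F,G)$ is admissible.

**Lemma 5.** $\mathbb P(\Omega_n^c)\le Kn^{-2}$, *where $K$ depends only on $b$, $r$ and an upper bound for $\sup k$.*

By scaling, the piecewise derivative of $t\in S_m$ satisfies

$$\|t'\|_2\le Km\|t\|_2.\tag{15}$$

Thus $\|\hat f\|_2^2\le Kn$ in all cases, and $\Omega_n^c$ contributes at most $K/n$ to each risk. By enlarging $K$, we may also assume that $\min\mathcal M_n\ge m_0$.

On $\Omega_n$, the discrepancies between the true and the selected candidates satisfy $\eta\le2\log n/\sqrt n$ and $\Xi_m\le10\sqrt{m/n}$. Choose $\omega\in((2r+2)/(2r+3),1)$. Then $\eta^\omega\le K\sqrt{m/n}$ for all $m\in\mathcal M_n$, and Theorem 1 gives

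$$\|\hat F-F\|_q\le K\big(\sqrt{m/n}+d_q(\hat F,m)+d_q(F,m)\big).\tag{16}$$

Taking $q=1$ and $m\asymp n^{1/3}$ proves (6).

Let $m^*$ be the smallest $m\in\mathcal M_n$ with $\|f-f_m\|_2^2<m^3/n$. It exists because $\|f\|_2^2\le\sqrt n$. Let $t\in S_{m^*}$ be the piecewise primitive of $f_{m^*}$ that agrees with $F$ at the left end of each cell. Then

$$\|F-t\|_2\le\|f-f_{m^*}\|_2/m^*<\sqrt{m^*/n}.$$

So $\hat m\le m^*$ on $\Omega_n$. The spaces are nested, hence $d_2(\hat F,m^*)\le\sqrt{m^*/n}$, and (16) gives $\|\hat F-F\|_2\le K\sqrt{m^*/n}$.

The projection of $\hat F$ on $S_{\hat m}$ is therefore within $K\sqrt{m^*/n}$ of $t$. Applying (15) in $S_{m^*}$ to their difference, we obtain

$$\|\hat f-f\|_2^2\le K(m^*)^3/n.$$

It remains to compare this with the infimum in (7). For $m\ge m^*$, we have $m^3/n\ge(m^*)^3/n$. For $m<m^*$ in $\mathcal M_n$, the minimality of $m^*$ gives

$$\|f-f_m\|_2^2\ge\|f-f_{m^*/2}\|_2^2\ge(m^*)^3/(8n).$$

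This proves (7). □

**Proof of Lemma 5.** Here $\eta$ and $\Xi_m$ compare $(R_n,N_n)$ with the true $(R,N)$. By DKW, the condition on $\eta$ fails with probability at most $4e^{-2\log^2n}$.

Let $\pi_j=\mathbb P(W\in I_j,\delta=1)$, and let $\nu$ be the number of observations in this event. Let $T$ be the uniform distance between the empirical and the true conditional distribution functions of $W$ on this event. Then

$$\operatorname{osc}_{I_j}(N_n-N)\le 2\nu T/n+|\nu/n-\pi_j|.$$

Applying DKW conditionally on $\nu$, we see that the second moment of this oscillation is at most $9\pi_j/n$. The same argument applies to $R_n-R$. Hence $\mathbb E\,\Xi_m\le\sqrt{18m/n}$.

By duality, $\Xi_m$ is the supremum of the centred empirical means of the functions

$$\sqrt m\sum_j\big(\alpha_j\mathbf 1_{W\in A_j}+\beta_j\,\delta\,\mathbf 1_{W\in A_j'}\big),$$

where $\sum_j(\alpha_j^2+\beta_j^2)\le1$ and $A_j,A_j'$ are intervals $(w,w']$ with endpoints in $I_j$. By right continuity, rational parameters suffice.

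Since $\mathbb P(W\in I_j)\le(b+\sup k)/m$, Lemma 2 applies with $v=2(b+\sup k)$ and $M=2\sqrt{2m}$. As $m\le4\sqrt n$, we have $M\,\mathbb E\,\Xi_m\le K$. For $x=cm$ with $c$ small, the two deviation terms add up to less than $(5-\sqrt{18})\sqrt{m/n}$. Thus

$$\mathbb P\big(\Xi_m\ge5\sqrt{m/n}\big)\le e^{-cm}.$$

Summing over $m\ge n^{1/(2r+3)}$ gives the result. □

### 5.4. Proof of Theorem 3

We use Assouad's lemma [Tsybakov, 2009, Theorem 2.12] in the following form. Consider laws indexed by $\{0,1\}^\ell$ whose $\chi^2$-divergence at neighbouring vertices is at most $1/n$. Then any estimator of the vertex from $n$ observations has maximal expected Hamming loss at least $c\ell$.

Let $\psi\neq0$ be smooth with compact support in $(0,1)$, and let $m$ be a multiple of 3. For the cells $I_j\subset[1/3,2/3]$ and $u\in\{0,1\}^{m/3}$, define on $[0,1]$

$$D_j(x)=c_0m^{-s-1}\psi(mx-j+1),\qquad F_u(x)=x+\sum_ju_jD_j(x).$$

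For $c_0$ small, $f_u\ge1/2$. Interpolation between integer orders shows that also $F_u\in\mathcal S(s,L)$.

Given $C=y$, the pair $(Z,\delta)$ has density $\int_Tk(z-x)f_u(x)dx$, where $T=[0,1]\cap[0,y]$ for $\delta=1$ and $T=[0,1]\setminus[0,y]$ for $\delta=0$. This density is at least $P(z)/2$, where $P(z)=\int_Tk(z-x)dx$. Changing $u_j$ from 0 to 1 adds

$$\int_Tk(z-x)D_j'(x)dx=\pm k(z-y)D_j(y)+\int_Tk'(z-x)D_j(x)dx.$$

Let $\iota=(k'^2/k)\mathbf 1_{k>0}$. By the Cauchy–Schwarz inequality, the square of the last integral is at most $P(z)\int\iota(z-x)D_j(x)^2dx$.

If $D_j(y)\ne0$, then $y$ is an endpoint of $T$ and $|T|\ge1/3$. In that case $k(z-y)\le3P(z)+\int_T|k'(z-x)|dx$, so that

$$k(z-y)^2\le P(z)\Big(18P(z)+2\int_T\iota(z-x)dx\Big).$$

Dividing by $P(z)/2$ and integrating in $z$, we bound the conditional $\chi^2$-divergence by $K(D_j(y)^2+\|D_j\|_2^2)$. Since $g\le b$, the divergence for $(Z,C,\delta)$ is at most

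$$K\|D_j\|_2^2\le Kc_0^2m^{-2s-3}.$$

This is at most $1/n$ for $m\asymp n^{1/(2s+3)}$ and $c_0$ small. The $D_j$ have disjoint supports, so Assouad's lemma gives the lower bound $cm\|D_j'\|_2^2\asymp m^{-2s}$.

For the distribution function, the same construction with $s=0$ gives $cm\|D_j\|_1\asymp m^{-1}\asymp n^{-1/3}$. □

### 5.5. Proof of Proposition 1

Let $F_0$ be the uniform law on $[0,1]$. Let $G_0(x)=1-g_0x$ on $[0,1)$, for a constant $g_0\in(a,1)$. All the censoring laws in this proof put their remaining mass at 1. Take a smooth $\psi\ne0$ with compact support in $(1/3,2/3)$, and set

$$D(x)=c_0M^{-s-1}\psi(x)\sin(Mx).$$

For $M$ large, $\|D\|_{H^{s+1}}+\sup|D'|\le Kc_0$ and $\|D'\|_2\ge cM^{-s}$. Repeated integration by parts gives, for every $\ell$,

$$\int_{\mathbb R}|k\star D'|+\int_{\mathbb R}|k\star(G_0D')|=O(M^{-\ell}).\tag{17}$$

For (a) and (c), compare $(F_0,G_0)$ with $(F_0+D,G_0)$, for $c_0$ small. By (17), the laws of $(Z,C)$ are at total variation distance $O(M^{-\ell})$, and hence so are the laws of $W$. If $\varepsilon\le0$, the subdensity of $W$ on $\{\delta=1\}$ is $k\star(fG_0)$. So the same bound holds for $(W,\delta)$.

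For (b), let $\phi=D/((1-F_0)G_0)$ and define on $[0,1)$

$$G_1(x)=\exp\Big(-\int_0^x\frac{g_0}{G_0(1+\phi)}\Big),\qquad 1-F_1=(1-F_0)(1+\phi)\frac{G_0}{G_1}.$$

Differentiating, we find

$$g_1(1-F_1)=g_0(1-F_0),\qquad f_1G_1=f_0G_0-D'.\tag{18}$$

Also $F_1(0)=0$ and $F_1(1-)=1$. For $c_0$ small, $f_1>0$ and $G_1$ satisfies (A1). Since $H^{s+1}(0,1)$ is a Banach algebra, we also have $F_1\in\mathcal S(s,L)$.

As $\sup|G_1-G_0|\le KM^{-s-1}$, (18) gives $\|f_1-f_0\|_2\ge cM^{-s}$ for $M$ large. The two subdensities of the observation are $g(1-F)$ and $k\star(fG)$. By (17) and (18), the total variation distance is again $O(M^{-\ell})$. Model (1) is obtained from (b) by adding independent errors to the censored times.

In each case, take $M=n^{\gamma/(4s)}$. The distance between the laws of the two samples tends to 0. Le Cam's two-point bound then gives $\mathcal R_n\ge cM^{-2s}=cn^{-\gamma/2}$. □

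### 5.6. Proof of Theorem 4

Fix $G_1=G$ satisfying (A1), and $\omega\in(0,1)$. Consider two candidates $(F_i,G_i,\theta_i)$, with $D,\Gamma,E$ as before, and put

$$k_i=k_{\theta_i},\qquad \lambda=|\theta_1-\theta_2|,\qquad e=\Xi_m+\eta^\omega+d_2(D,m).$$

We shall prove that, for $m\ge m_0$,

$$\|D\|_2+\lambda\le Ke.\tag{19}$$

Lemma 5 is uniform over $\Theta$, so Section 5.3 then applies with (19) in place of (5). It gives (7), and also $|\hat\theta-\theta|^2\le Km^*/n$ on $\Omega_n$. Since $m^*=O(n^{1/(2s+3)})$ on $\mathcal S(s,L)$, the theorem follows.

**Step 1: $\|D\|_2\le K(e+\lambda)$.** The functions

$$U_0=k_1\star F_1-k_2\star F_2,\qquad V_0=k_1\star H_1-k_2\star H_2$$

are entire and bounded on compact sets, uniformly in the candidates. They are bounded by $\eta$ on $(-\infty,0)$. By Lemma 4, they and their derivatives are at most $K\eta^\omega$ on $[0,1]$. Since $\Gamma\,(1-k_2\star F_2)=R_1-R_2+G_1U_0$, we have

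$$\sup_{[0,1)}|\Gamma|\le Ke.\tag{20}$$

Now replace $\theta_2$ by $\theta_1$ in the second candidate. The function $k_1-k_2$ is $O(\lambda)$ in $\mathbb L^1(\mathbb R)$ and in supremum norm. So $p$ changes by $O(\lambda)$, and each convolution in (4) changes by a function with supremum norm and Lipschitz constant $O(\lambda)$. Moreover,

$$\operatorname{osc}_{I_j}J_2\le\operatorname{osc}_{I_j}G_2\le K\operatorname{osc}_{I_j}R_2\le K(1/m+\xi_j).$$

The middle inequality holds because both factors of $R_2$ in (4) are nonincreasing and the second is bounded below.

After the replacement, the discrepancies are therefore at most $\eta+K\lambda$ and $K(\Xi_m+\lambda)$, and $A\le K(\eta^\omega+\lambda)$. Lemma 3, with $\tilde k=k=k_1$, gives the claim.

**Step 2: $\lambda\le Ke$.** Suppose not. Then there is a sequence of pairs of candidates and of integers $m\geq m_0$ with $\lambda>0$ and $e/\lambda\to0$. In particular $e\to0$. Along a subsequence, $\theta_i\to\bar\theta_i$ and $F_i\to\bar F_i$ weakly.

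Extend $g$ by 0 outside $[0,1)$, and let $\bar G(x)=1-\int_0^xg$ on $\mathbb R$. We have $dH_i(x)=G_i(x-)\,dF_i(x)$. So (20) shows that $H_i\to\bar H_i$ weakly, with $d\bar H_i=\bar G\,d\bar F_i$.

*First case: $\bar\theta_1\ne\bar\theta_2$.* The limits of $U_0$ and $V_0$ vanish on $(-\infty,0)$, and hence on $\mathbb R$ by analyticity:

$$k_{\bar\theta_1}\star\bar F_1=k_{\bar\theta_2}\star\bar F_2,\qquad k_{\bar\theta_1}\star\bar H_1=k_{\bar\theta_2}\star\bar H_2.$$

A compactly supported law has no nondegenerate Gaussian convolution factor. So the first identity forces the two variances to be equal, and $\bar F_2$ is a nontrivial translate of $\bar F_1$. The second identity, at $+\infty$, gives $\int\bar G\,d\bar F_1=\int\bar G\,d\bar F_2$. This is impossible, because $\bar G$ is strictly decreasing on $[0,1]$.

*Second case: $\bar\theta_1=\bar\theta_2$.* Write $k=k_{\bar\theta_1}$, $\bar F=\bar F_2$ and $\bar H=\bar H_2$. By Step 1, we may assume that $D/\lambda$ converges weakly in $\mathbb L^2(\mathbb R)$ to a function $h$ supported in $[0,1]$.

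We have $\partial_\mu k_\theta=-k_\theta'$ and $\partial_vk_\theta=k_\theta''/2$. So we may also assume that

$$(k_1-k_2)/\lambda\to-(\alpha k'+\beta k'')\quad\text{in }\mathbb L^1(\mathbb R),\qquad(\alpha,\beta)\ne(0,0).$$

By Lemma 1, (11) and (20),

$$E(x)=\bar G(x)D(x)+\int_0^xDg+O(e)$$

uniformly on $\mathbb R$. For $x\geq1$, this uses $H_i(x)=J_i(1-)+G_i(1-)$.

Put $y(x)=\int_0^xhg$. We divide $U_0$ and $V_0$ by $\lambda$ and pass to the limit on $(-\infty,0)$, where both are bounded by $e$. This gives

$$k\star h=(\alpha k'+\beta k'')\star\bar F,\qquad k\star(\bar Gh+y)=(\alpha k'+\beta k'')\star\bar H.$$

These identities extend to $\mathbb R$ by analyticity. Gaussian convolution is injective on tempered distributions, so

$$h=\alpha\bar F'+\beta\bar F'',\qquad \bar Gh+y=\alpha\bar H'+\beta\bar H''.$$

Taking Fourier transforms in the first identity shows that $\bar F$ has a density $\varphi\in\mathbb L^2(\mathbb R)$, and that $\varphi\in H^1(\mathbb R)$ if $\beta\ne0$. Since $\bar H'=\bar G\varphi$, the second identity reduces to

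$$y=-\beta g\varphi\quad\text{almost everywhere.}$$

If $\beta=0$, then $y=0$, so $\alpha\varphi g=y'=0$.

If $\beta\ne0$, then $y\varphi$ is absolutely continuous on $[0,1]$, vanishes at 0, and satisfies

$$(y\varphi)'=(\alpha\varphi+\beta\varphi')g\varphi-\beta g\varphi\varphi'=\alpha g\varphi^2=-\frac\alpha\beta\,y\varphi.$$

Hence $y\varphi=0$, that is, $g\varphi^2=0$.

In both situations, $\varphi=0$ almost everywhere on $[0,1]$. This is impossible for a probability density supported in $[0,1]$. Therefore $\lambda\le Ke$, and Step 1 gives (19). □

## References

H. Ahn, R. L. Kodell, and H. Moon. Attribution of tumour lethality and estimation of the time to onset of occult tumours in the absence of cause-of-death information. *J. R. Stat. Soc., Ser. C*, 49:157–169, 2000.

O. Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math. Acad. Sci. Paris*, 334:495–500, 2002.

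C. Butucea and C. Matias. Minimax estimation of the noise level and of the deconvolution density in a semiparametric convolution model. *Bernoulli*, 11:309–340, 2005.

R. J. Carroll and P. Hall. Optimal rates of convergence for deconvolving a density. *J. Amer. Statist. Assoc.*, 83:1184–1186, 1988.

F. Comte, G. Mabon, and A. Samson. Spline regression for hazard rate estimation when data are censored and measured with error. *Stat. Neerl.*, 71:115–140, 2017.

[CSS] F. Comte, A. Samson, and J. J. Stirnemann. Censored data and measurement error. Preprint.

P. L. Davies and A. Kovac. Local extremes, runs, strings and multiresolution. *Ann. Statist.*, 29:1–65, 2001.

J. Dedecker and B. Michel. Minimax rates of convergence for Wasserstein deconvolution with supersmooth errors in any dimension. *J. Multivariate Anal.*, 122:278–291, 2013.

M. Defrise, F. Noo, R. Clackdoyle, and H. Kudo. Truncated Hilbert transform and image reconstruction from limited tomographic data. *Inverse Problems*, 22:1037–1053, 2006.

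D. L. Donoho. One-sided inference about functionals of a density. *Ann. Statist.*, 16:1390–1420, 1988.

J. Fan. On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.*, 19:1257–1272, 1991.

A. E. Gomes, P. Groeneboom, and J. A. Wellner. Nonparametric estimation of the lifetime and disease onset distributions for a survival-sacrifice model. *Electron. J. Stat.*, 13:3195–3242, 2019.

P. Groeneboom, G. Jongbloed, and B. I. Witte. Maximum smoothed likelihood estimation and smoothed maximum likelihood estimation in the current status model. *Ann. Statist.*, 38:352–387, 2010.

P. Groeneboom and J. A. Wellner. *Information Bounds and Nonparametric Maximum Likelihood Estimation.* Birkhäuser, 1992.

P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.*, 18:1269–1283, 1990.

C. J. Portier. Estimating the tumour onset distribution in animal carcinogenesis experiments. *Biometrika*, 73:371–378, 1986.

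T. Ransford. *Potential Theory in the Complex Plane.* Cambridge University Press, 1995.

A. B. Tsybakov. *Introduction to Nonparametric Estimation.* Springer, 2009.

M. J. van der Laan, N. P. Jewell, and D. R. Peterson. Efficient estimation of the lifetime and disease onset distribution. *Biometrika*, 84:539–554, 1997.

Y. Xiong, L.-P. Chen, and L. Fan. De-biased distribution estimation for locally differential private survival data. arXiv:2610.14320, 2026.
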